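\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,float}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cost}{\mathsf{C}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{One Iteration per Step Suffices for\\ Schr\"odinger Bridge Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

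\begin{abstract}
\noindent Suppose that a Markov chain is to be modified, at minimal Kullback--Leibler cost $K$, so that it passes through prescribed distributions $\pi_0,\dots,\pi_T$. The sequential Schr\"odinger bridge sampler does this by running iterative proportional fitting (IPF) at every time step. IPF slows down as the steps get shorter, and existing guarantees need a number of iterations per step that grows with $T$. We show that one iteration per step is enough, if the marginal error is carried over to the next step and the policy is carried over with a discount $1-1/m$. With exact updates the error is at most $K/m$ up to boundary terms, a guarantee for which ordinary IPF needs $m$ sweeps. No contraction or mixing assumption is involved. With updates fitted by regression on an arbitrary linear class of bounded functions, we prove an oracle inequality on path space with leading constant one. For discretized diffusions, a single pass then converges in Kullback--Leibler divergence to the continuous-time bridge, along every curve of distributions with finite energy and bounded second moments. If the class is misspecified, it does asymptotically at least as well as the best drift in the class.
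\end{abstract}
{\bf Keywords:} Iterative proportional fitting; misspecification; multi-marginal Schr\"odinger bridge; sequential Monte Carlo samplers; Sinkhorn's algorithm; warm starts.

\section{Introduction}
\subsection{Outline and literature review}
Let $\pi$ be a target distribution, joined to a simple distribution $\pi_0$ by a sequence $\pi_0,\dots,\pi_T=\pi$. Annealed importance sampling \citep{neal} and sequential Monte Carlo samplers \citep{ddj} move particles along this sequence with fixed Markov kernels. The particles lag behind their targets, and the lag is paid for in the variance of the importance weights. \citet{bhdj} proposed to remove it by solving a Schr\"odinger bridge problem between each pair of neighboring targets, using iterative proportional fitting (IPF), also called Sinkhorn's algorithm. Their sequential Schr\"odinger bridge (SSB) sampler is an early example of the samplers that learn a control along an annealing path \citep{aft,cmcd,nets}.

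In their experiments, warm starts and early stopping saved most of the IPF iterations with no loss of accuracy. They left open how the number $I$ of iterations should scale with $T$ and with the number of particles, and how IPF behaves when the regression class does not contain the optimal policy.

The theory of IPF suggests that $I$ must be large. In general the marginal error after $I$ iterations is at most the cost of the bridge divided by $I$, up to a constant \citep{awr,bhdj,leger}. Geometric rates hold under log-concavity or compactness assumptions \citep{cdg,cdv}. However, for a diffusion step of length $h=\tau/T$ the contraction factor is $1-\mathcal{O}(h)$ even in Gaussian examples, because one iteration advances a parabolic equation by a time of order $h$ \citep{berman}. Momentum improves the local spectral gap to its square root \citep{chenxu}. These rates call for about $T$, or at best $\sqrt T$, iterations per step.

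Other results concern neighboring questions. \citet{yks} prove that the \emph{exact} multi-marginal bridge approaches its continuous-time limit at rate $1/T$, for smooth drifts on the torus. Schemes with one iteration per stage have been analyzed when the regularization changes and the marginals are fixed \citep{chizat,lipinski}. Closest in spirit is the Sinkhorn model predictive control of \citet{ito}, which interleaves IPF iterations with the motion of finitely many agents toward a fixed target. For a finite number of iterations per step they prove ultimate boundedness and local stability.

We show that, after two changes to the SSB sampler, $I=1$ is enough. First, each step starts from the distribution that the previous step actually produced, rather than from its target. Second, the warm start is the previous policy raised to a power slightly below one. No individual bridge problem is solved to convergence. Instead, the marginal error and the error of the policy add up to an energy which an IPF iteration cannot increase, and the discount pays for the motion of the targets.

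The remainder of this section sets up the problem. Section~\ref{sec:exact} treats exact updates, Section~\ref{sec:approx} treats regression and misspecification, and Section~\ref{sec:cont} takes the continuous-time limit. Section~\ref{sec:conn} relates the results to other problems, and Section~\ref{sec:disc} discusses their limits. Proofs are in the appendices.

\subsection{Notation}
We write $[n:m]=\{n,\dots,m\}$. The state space $\mathsf{E}$ is Polish, and $\mathcal{B}(\mathsf{E})$ is the set of bounded measurable functions on it. For a measure $\mu$ and a Markov kernel $M$, we write $\mu(f)$ and $M(f)$ for integrals of $f$, $\mu\otimes M$ for the measure $\mu(\dd x)M(x,\dd y)$, and $\mu M$ for its second marginal. The measure with density $1/w$ with respect to $\mu$ is $\mu/w$. For a positive function $\psi$ with $M(\psi)<\infty$, the twisted kernel is
\[
M^\psi(x,\dd y)=\frac{M(x,\dd y)\psi(y)}{M(\psi)(x)},
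\]
and $M^{[u]}$ stands for $M^{\exp u}$. The Kullback--Leibler divergence is $\KL(\mu|\nu)=\mu(\log \dd\mu/\dd\nu)$. The cost of a one-step bridge is
\[
\Cost_M(\mu,\nu)=\inf\{\KL(H|\mu\otimes M): H\text{ is a coupling of }\mu\text{ and }\nu\},
\]
and the infimum is attained when it is finite \citep{csiszar}. Throughout, $m>1$ is a memory parameter and
\[
\delta=1/m,\qquad \beta=1-\delta .
\]

\subsection{Problem formulation and SSB samplers}
Let $\bQ$ be the law of the Markov chain with initial distribution $\pi_0$ and kernels $M_1,\dots,M_T$. A policy $\psi=\{\psi_t\}_{t\in[1:T]}$ defines the chain $\bQ^\psi$ with the same initial distribution and kernels $M_t^{\psi_t}$. The multi-marginal Schr\"odinger bridge $\bS$ minimizes $\KL(\cdot|\bQ)$ among path measures with marginals $\pi_0,\dots,\pi_T$. By the chain rule and convexity, it is the Markov chain whose two-time marginals $S_t$ attain $\Cost_{M_t}(\pi_{t-1},\pi_t)$. Hence
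\begin{equation}\label{eq:split}
K:=\KL(\bS|\bQ)=\sum_{t=1}^T\Cost_{M_t}(\pi_{t-1},\pi_t),\qquad
\KL(\bS|\bQ^\psi)=\sum_{t=1}^T\KL(S_t|\pi_{t-1}\otimes M_t^{\psi_t}).
\end{equation}
The second quantity bounds the error of every marginal of $\bQ^\psi$. With exact IPF, the SSB sampler computes $\psi_t$ by applying $I$ times the update
\begin{equation}\label{eq:ipf}
\psi_t\leftarrow\psi_t\,\frac{\dd\pi_t}{\dd(\pi_{t-1}M_t^{\psi_t})}.
\end{equation}
The initial value is $1$ for a cold start, and $\psi_{t-1}$ or an extrapolation of earlier policies for a warm start.

\subsection{Outline of the proposed method}
The source distribution in \eqref{eq:ipf} is $\pi_{t-1}$. When the kernels are short diffusion steps, the ratio is $1+\mathcal{O}(h)$ and the policy barely moves. If the source is instead the current law of the chain, the ratio contains the errors of all earlier steps. A persistent error in the policy then produces a growing correction. We call this \emph{IPF with feedback}.

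Algorithm~\ref{alg:exact} is the simplest form of the idea, and Theorem~\ref{thm:exact} controls its marginals. Algorithm~\ref{alg:approx} replaces the ratio by a regression estimate and carries over only the estimated part of the error. Theorems~\ref{thm:oracle} and~\ref{thm:cont} control its entire path measure.

\section{Iterative proportional fitting with feedback}\label{sec:exact}
In this section all steps use one reference kernel $M$, and we write $\Cost=\Cost_M$.

\subsection{A bound for a single pass}
Each step of Algorithm~\ref{alg:exact} is one IPF iteration for the bridge from $\rho_{t-1}$ to $\pi_t$. It applies $M$ once to a function and once to a measure. It uses neither future targets nor normalizing constants, since multiplying a policy by a constant does not change the twisted kernel.

\begin{algorithm}[ht]
\caption{\label{alg:exact}IPF with feedback}
\textbf{Input:} Kernel $M$, targets $\{\pi_t\}_{t\in[0:T]}$, memory $m$, initial law $\rho_0$ (by default $\pi_0$).
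\begin{enumerate}
\item Set $\psi_0=1$.
\item For $t\in[1:T]$:
\begin{enumerate}
\item Move the chain: $\rho_t=\rho_{t-1}M^{\psi_{t-1}^\beta}$.
\item Update the policy: $\psi_t=\psi_{t-1}^\beta\,\dd\pi_t/\dd\rho_t$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} A Markov chain with marginals $\{\rho_t\}_{t\in[0:T]}$.
\end{algorithm}

\begin{theorem}\label{thm:exact}
Suppose that $\rho_0,\pi_0,\dots,\pi_T$ and $\pi_0M$ are mutually absolutely continuous, and that $\beta\pi_{t+1}\le\pi_t$ for $t\in[0:T-1]$. Define the probability measures $\nu_t=(\pi_t-\beta\pi_{t+1})/\delta$. Then, for every $n\in[1:T]$,
\begin{equation}\label{eq:exact}
\KL(\pi_n|\rho_n)\le\KL(\pi_0|\rho_0)+\frac1m\sum_{t=1}^{n-1}\Cost(\nu_{t-1},\nu_t)+\Cost(\pi_{n-1},\pi_n).
\end{equation}
\end{theorem}

For the uncontrolled chain, the corresponding bound is the sum of all $n$ one-step costs. In \eqref{eq:exact} one step is charged in full, and a sum of the same kind is divided by $m$. The condition $\beta\pi_{t+1}\le\pi_t$ can always be arranged, by averaging the targets over a geometric window.

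\begin{corollary}\label{cor:any}
Let $\mu_0,\dots,\mu_T$ and $\mu_0M$ be mutually absolutely continuous, and let $K=\sum_{t=1}^T\Cost(\mu_{t-1},\mu_t)$. Put $\mu_t=\mu_0$ for $t<0$ and $\mu_t=\mu_T$ for $t>T$. Given an integer $k\ge1$, run Algorithm~\ref{alg:exact} for $n=T+k+1$ steps from $\rho_0=\mu_0$, with targets $\pi_t=\sum_{j\ge0}\delta\beta^j\mu_{t-k+j}$. Then
\[
\KL(\mu_T|\rho_n)\le\frac Km+\frac km\,\Cost(\mu_0,\mu_0)+\Cost(\mu_T,\mu_T)+e^{-k/m}\max_t\KL(\mu_t|\mu_0).
\]
\end{corollary}

To guarantee an error $K/m$ from the cost alone, Proposition~2.1 of \citet{bhdj} uses of order $m$ sweeps over the path, hence of order $mT$ kernel applications. Corollary~\ref{cor:any} uses $\mathcal{O}(T+m\log m)$ of them if $k=\lceil m\log m\rceil$.

The boundary term $\Cost(\mu,\mu)$ vanishes when $M$ leaves $\mu$ invariant. For a Brownian step of length $h$ it is at most $h/8$ times the Fisher information of $\mu$, by Lemma~\ref{lem:super}. Suppose that $h=\tau/T$, that the endpoints have finite Fisher information, and that $K$ and $\max_t\KL(\mu_t|\mu_0)$ stay bounded. Then $k=T$ and $m=T/\log T$ give an error $\mathcal{O}(\log T/T)$ with $2T+1$ iterations in all.

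\subsection{Smooth curves of targets}
For the following curves no averaging is needed, and $m$ can be of order $T$.

\begin{corollary}\label{cor:smooth}
Let $(p_s)_{s\in[0,1]}$ be positive probability densities on $\R^d$ with $p_r\le e^{\Lambda(r-s)}p_s$ for $s\le r$, where $\Lambda>0$. Suppose that, for each $f\in C_c^\infty(\R^d)$, the map $s\mapsto p_s(f)$ is twice continuously differentiable and
\[
|\partial_s^{i+1}p_s(f)|\le\Lambda^iV\|\nabla f\|_{L^2(p_s)},\qquad
|\partial_s^{i}p_s(\Delta f)|\le\Lambda^iJ\|\nabla f\|_{L^2(p_s)},\qquad i=0,1.
\]
Run Algorithm~\ref{alg:exact} with $M(x,\cdot)=\mathcal{N}(x,h\mathcal{I}_d)$, $\pi_t=p_{t/T}$, $\rho_0=\pi_0$ and $\beta=e^{-2\Lambda/T}$. Then, for all $h>0$ and $T\ge1$,
\begin{equation}\label{eq:smooth}
\max_{t\in[0:T]}\KL(\pi_t|\rho_t)\le(1+9\Lambda)\Big(\frac{V^2}{hT^2}+\frac{J^2h}{4}\Big).
\end{equation}
In particular, the error is $\mathcal{O}(1/T)$ when $h=\tau/T$.
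\end{corollary}

The conditions with $i=0$ say that $V$ bounds the 2-Wasserstein speed of the curve and that $J^2$ bounds its Fisher information.

As an example, take the geometric interpolation $p_s\propto p_0e^{-sU}$, with $U\ge0$ and $\log p_0$ continuously differentiable. The hypotheses hold if the $p_s$ satisfy a common Poincar\'e inequality and $U$, $|\nabla U|$ and $|\nabla\log p_0|$ belong to $L^4(p_0)$. Indeed $\partial_s\log p_s=p_s(U)-U\le p_0(U)$. The first two derivatives of $p_s(f)$ are the covariances of $f$ with $-U$ and with $(U-p_s(U))^2$. The bounds involving $\Delta f$ follow by integration by parts.

\section{Approximate iterative proportional fitting with feedback}\label{sec:approx}
We now allow arbitrary kernels $M_1,\dots,M_T$ and arbitrary targets, assuming only $K<\infty$. Let $\F\subset\mathcal{B}(\mathsf{E})$ be a linear space that contains the constants. It need not contain any optimal policy, nor be stable under the kernels. Define
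\[
\W=\{w\in\F:\tfrac12\le w\le\tfrac32\},\qquad c_{t,j}=\delta\beta^{j-t},\qquad\bar\pi_t=\sum_{j=t}^Tc_{t,j}\pi_j .
\]

\begin{algorithm}[ht]
\caption{\label{alg:approx}Approximate IPF with feedback}
\textbf{Input:} Kernels $\{M_t\}_{t\in[1:T]}$, targets $\{\pi_t\}_{t\in[0:T]}$, class $\F$, memory $m$.
\begin{enumerate}
\item Set $\psi_0=w_0=1$.
\item For $t\in[1:T]$:
\begin{enumerate}
\item Propagate the estimated error: $\bar\rho_t=\sum_{j=t}^Tc_{t,j}\,(\pi_{j-1}/w_{t-1})\,M_j^{\psi_{t-1}^\beta}$.
\item Regress: choose $w_t\in\W$ to maximize, exactly or approximately, $\bar\pi_t(\log w)-\bar\rho_t(w)$.
\item Update the policy: $\psi_t=\psi_{t-1}^\beta w_t$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} Policy $\psi=\{\psi_t\}_{t\in[1:T]}$.
\end{algorithm}

Step (b) of Algorithm~\ref{alg:approx} is the density ratio estimator of \citet{kliep} and \citet{nwj}. If $\F=\mathcal{B}(\mathsf{E})$, its solution is the ratio of $\bar\pi_t$ to $\bar\rho_t$, clipped to $[1/2,3/2]$. We measure the inexactness of this step by
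\begin{equation}\label{eq:gap}
\eta_t=\sup_{w\in\W}\,(\bar\pi_t/w_t-\bar\rho_t)(w-w_t)\ \ge0 .
\end{equation}
This is zero at a maximizer over $\W$, however badly $\W$ approximates the true ratio.

Each time step involves one regression. With a common kernel, step (a) applies that kernel twice, and all the mixtures of targets come from one backward recursion. With distinct kernels, a weighted draw from $\bar\rho_t$ still takes a single transition, after the index $j$ has been drawn.

\subsection{An oracle inequality}
Given $\varphi_1,\dots,\varphi_T\in\F$, put $\varphi_t=0$ for $t\le0$. Let $\bQ^{\varphi,k}$ be the chain with policy $\{e^{\varphi_{t-k}}\}_{t\in[1:T]}$, that is, the policy $e^\varphi$ delayed by $k$ steps.

\begin{theorem}\label{thm:oracle}
Let $\psi$ be the output of Algorithm~\ref{alg:approx}. Let $\varphi_1,\dots,\varphi_T\in\F$ and $A\in[0,m/2]$ satisfy $\max_t\|\varphi_t\|_\infty\le A$ and
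\begin{equation}\label{eq:reg}
\big\|\log M_j(e^{i\varphi_t})-i\varphi_{t-1}\big\|_{L^2(\pi_{j-1})}\le A/T,\qquad i\in\{1,2\},\quad 2\le t\le j\le T .
\end{equation}
Then
\begin{equation}\label{eq:oracle}
\KL(\bS|\bQ^\psi)^{1/2}\le\Big(\sum_{k\ge0}\delta\beta^k\,\KL(\bS|\bQ^{\varphi,k})+m\sum_{t=1}^T\eta_t\Big)^{1/2}+\frac{6A}{\sqrt m}.
\end{equation}
\end{theorem}

Thus one pass competes with every regular policy in the class, delayed by $m-1$ steps on average. Regularity is asked of the competitor only, and not of the targets, the bridge or the iterates. Condition \eqref{eq:reg} says that one time step changes $\varphi$ by $\mathcal{O}(1/T)$, as happens for a smooth function and a discretized diffusion. The choice $\varphi=0$, $A=0$ is always allowed. It shows that, with exact maximization, $\KL(\bS|\bQ^\psi)\le\KL(\bS|\bQ)$ whatever the class.

\subsection{Monte Carlo error and importance weights}
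Suppose that the targets can be sampled. At time $t$, generate $N$ independent copies of the following variables: an index $j\in[t:T]$ with probabilities proportional to $c_{t,j}$, then $X\sim\pi_{j-1}$, $X'\sim\pi_j$ and $Y\sim M_j^{\psi_{t-1}^\beta}(X,\cdot)$. Let $w_t$ maximize over $\W$ the sample mean of $\log w(X')-w(Y)/w_{t-1}(X)$.

\begin{proposition}\label{prop:mc}
If $\F$ is finite-dimensional, then $\bE[\eta_t]\le C\sqrt{\dim(\F)/N}$ for a universal constant $C$.
\end{proposition}

The divergence in \eqref{eq:oracle} also controls the importance weights, when the backward kernels are the reversals of $\pi_{t-1}\otimes M_t^{\psi_t}$.

\begin{proposition}\label{prop:weights}
Suppose that $\pi_t\ll\pi_{t-1}M_t$ for all $t$, and let $X_{0:T}\sim\bQ^\psi$. The weight
\[
\Omega=\prod_{t=1}^T\frac{\dd\pi_t}{\dd(\pi_{t-1}M_t^{\psi_t})}(X_t)
\]
satisfies $\bE[\Omega f(X_T)]=\pi_T(f)$ for $f\in\mathcal{B}(\mathsf{E})$, and $\bE|\Omega-1|\le\{8\,\KL(\bS|\bQ^\psi)\}^{1/2}$.
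\end{proposition}

\section{Sequential Schr\"odinger bridges for discretized diffusions}\label{sec:cont}
\subsection{Convergence to the continuous-time bridge}
Fix $\tau>0$ and a continuous drift $b:[0,\tau]\times\R^d\to\R^d$ with $|b_s(x)|\le C(1+|x|)$. Let $(p_s)_{s\in[0,\tau]}$ be a weakly continuous curve of probability measures with bounded second moments. For a vector field $\alpha$, write $\|\alpha\|^2=\int_0^\tau p_s(|\alpha_s|^2)\dd s$. We assume that the curve has \emph{finite energy}: some $\alpha$ with $\|\alpha\|<\infty$ solves
\begin{equation}\label{eq:fp}
\partial_sp_s+\operatorname{div}\{p_s(b_s+\alpha_s)\}=\tfrac12\Delta p_s
\end{equation}
in the sense of distributions. Let $\alpha^\star$ be the solution of minimal norm.

By Lemma~\ref{lem:super}, there is a process
\[
\dd Y_s=(b_s+\alpha_s^\star)(Y_s)\dd s+\dd W_s,\qquad Y_s\sim p_s\quad\text{for all }s\in[0,\tau].
\]
This is the continuous-time bridge with all marginals prescribed \citep{carlen,cl}. For the Langevin reference $b_s=\frac12\nabla\log p_s$, equation \eqref{eq:fp} is the continuity equation, and $\alpha^\star$ is the minimum kinetic energy solution of the flow transport problem.

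Set $h=\tau/T$, $\pi_t=p_{th}$ and $M_t(x,\cdot)=\mathcal{N}(x+hb_{th}(x),h\mathcal{I}_d)$, and let $\bY$ be the law of $(Y_0,Y_h,\dots,Y_\tau)$. Let $C_b^3$ be the space of bounded functions with three bounded continuous derivatives. For a linear space $\F$, let $\mathcal{T}(\F)$ consist of the finite sums $\phi_s(x)=\sum_i\theta_i(s)f_i(x)$ with $\theta_i\in C_c^\infty(0,\tau)$ and $f_i\in\F\cap C_b^3$.

\begin{theorem}\label{thm:cont}
For each $T$, run Algorithm~\ref{alg:approx} with a class $\F_T$, where $\F_1\subset\F_2\subset\cdots$ have union $\F$. Suppose that $m\to\infty$, $m/T\to0$ and $m\sum_t\eta_t\to0$ as $T\to\infty$. Then
\begin{equation}\label{eq:cont}
\limsup_{T\to\infty}\KL(\bY|\bQ^\psi)=\limsup_{T\to\infty}\KL(\bS|\bQ^\psi)\le\inf_{\phi\in\mathcal{T}(\F)}\tfrac12\|\alpha^\star-\nabla\phi\|^2 .
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] The right-hand side is zero if $\F\supset C_c^\infty(\R^d)$, in particular if $\F_T=\mathcal{B}(\R^d)$.
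\item[(ii)] For $\phi\in\mathcal{T}(\F)$ and $\varphi_t=\phi_{th}$, we have $\KL(\bS|\bQ^{\varphi,0})\to\frac12\|\alpha^\star-\nabla\phi\|^2$. So the right-hand side is the best limiting error among such policies.
\item[(iii)] Suppose that $|b_s(x)-b_r(y)|\le C\{|x-y|+(1+|x|)|s-r|\}$, and that $\alpha^\star_s=\nabla\phi_s$ with $\phi_s\in\F_1$ and $s\mapsto\phi_s$ Lipschitz into $C_b^3$. If all $\eta_t=0$ and $m=\sqrt T$, both divergences are $\mathcal{O}(T^{-1/2})$.
\end{enumerate}
\end{theorem}

Part (i) needs no regularity of $\alpha^\star$ and no functional inequality. With $b=0$, it says that $2T$ Gaussian convolutions compute the bridge through any finite-energy curve, with an error that vanishes as $T\to\infty$.

The bounds in the proof hold for each realization of the regressions. By Proposition~\ref{prop:mc}, \eqref{eq:cont} therefore holds for the expected divergences of the Monte Carlo version once $N/\{m^2T^2\dim(\F_T)\}\to\infty$.

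\subsection{Example: linear quadratic Gaussian}
Reusing the previous policy without feedback does not achieve this. Let $d=\tau=1$, $p_s=\mathcal{N}(0,(1+s)^{-1})$ and $b_s(x)=-\xi(1+s)x/2$. The reference is Brownian for $\xi=0$ and Langevin for $\xi=1$.

\begin{proposition}\label{prop:lqg}
Let $\psi$ be computed by $I$ exact iterations of \eqref{eq:ipf} per step, and let $q_t$ be the marginals of $\bQ^\psi$. There is a universal $c>0$ such that, for $\xi\in\{0,1\}$:
\begin{enumerate}
\item[(i)] with cold starts and $I=o(T)$, $\ \liminf_{T}\max_t\KL(\pi_t|q_t)\ge c$;
\item[(ii)] with warm starts from $\psi_{t-1}$, where $\psi_0=1$, and $I$ fixed, $\ \liminf_{T}\max_t\KL(\pi_t|q_t)\ge c/I^2$.
\end{enumerate}
\end{proposition}

In the same example, and with one iteration per step, the error of Algorithm~\ref{alg:approx} with $\F=\mathcal{B}(\R)$ tends to zero for both references. The error of Algorithm~\ref{alg:exact} with the Brownian reference is $\mathcal{O}(1/T)$.

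\section{Connections with other problems}\label{sec:conn}
\subsection{Flow transport and artificial compressibility}
The following picture is formal and plays no part in the proofs. For Brownian steps and $u=\log\psi$, Algorithm~\ref{alg:exact} resembles the system
\[
\partial_s\rho+\operatorname{div}(\rho\nabla u)=\tfrac12\Delta\rho,\qquad h\,\partial_su=\log(p/\rho)-u/m .
\]
Its linearization is a damped wave equation with speed of order $h^{-1/2}$. In contrast, one warm-started iteration of \eqref{eq:ipf} per step gives a heat equation with diffusivity of order one. As $h\to0$ the waves become fast, and they enforce the constraint $\rho=p$. This is the mechanism of the artificial compressibility method of \citet{chorin}. The replacement of an inner solver by fast second-order dynamics also underlies the method of \citet{carpar}.

\subsection{Shortcuts to adiabaticity}
For uncontrolled annealed Langevin dynamics run for time $hT$, Girsanov's theorem bounds the terminal error by $V^2/(2hT)$; see \citet{gtc}. The corresponding term in \eqref{eq:smooth} is $V^2/(hT^2)$. At a given step size, the number of steps required by the bound is thus reduced to its square root, up to the factor involving $\Lambda$. The two methods use different operations, since the feedback law needs a density ratio. It does not, however, need the solution of the Poisson equation that defines the counterdiabatic potential.

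\section{Discussion}\label{sec:disc}
We have shown that the inner loop of the SSB sampler can be removed, and that the resulting method is asymptotically as good as the best policy in its regression class. For the modified sampler, this answers the questions of \citet{bhdj} on the scaling of $I$ with $T$ and on misspecification. It does not settle the behavior of their least squares regression in log-scale, or of their linearly extrapolated warm start, which suggested the present construction.

Like most of the theory of IPF, our bounds count kernel applications and regressions. Proposition~\ref{prop:mc} shows stability under sampling error, but it assumes exact draws from the targets, and the sample size it asks for is probably far too large. Algorithm~\ref{alg:approx} also mixes normalized targets. When they are known only up to constants, errors in the estimated ratios of these constants contribute to $\eta_t$. We have not analyzed a particle system that generates its own training data, and we do not claim that the rates $1/T$ and $T^{-1/2}$ are optimal.

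\appendix
\section{Proofs}

\subsection{Exact updates}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We may assume that the right-hand side of \eqref{eq:exact} is finite. Write $w_t=\dd\pi_t/\dd\rho_t$, $\widetilde M_t=M^{\psi_{t-1}^\beta}$ and $\varepsilon_t=\KL(\pi_t|\rho_t)$.

\emph{The algorithm is well defined.} Null sets refer to $\pi_0$. As $\pi_0M$ is equivalent to $\pi_0$, a null set is $M(x,\cdot)$-null for almost every $x$. Suppose that $\rho_{t-1}$ is equivalent to $\pi_0$, and that $0<\psi_{t-1}<\infty$ and $M(\psi_{t-1})<\infty$ almost everywhere. Then $M(\psi_{t-1}^\beta)\le M(\psi_{t-1})^\beta<\infty$, and $\rho_t$ is equivalent to $\pi_0M$, so $0<w_t<\infty$. Since $\rho_{t-1}\widetilde M_t(w_t)=1$, we get $M(\psi_t)=M(\psi_{t-1}^\beta)\widetilde M_t(w_t)<\infty$ almost everywhere. The claim follows by induction.

\emph{Comparison couplings.} Put $\ell[\psi](x,y)=\log M(\psi)(x)-\log\psi(y)$. If $H$ has first marginal $\mu\ll\pi_0$ and $\KL(H|\mu\otimes M)<\infty$, then $H(\ell[\psi])$ is well defined in $(-\infty,\infty]$, and
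\begin{equation}\label{eq:ell}
0\le\KL(H|\mu\otimes M^\psi)=\KL(H|\mu\otimes M)+H(\ell[\psi]).
\end{equation}
Let $H_n$ attain $\Cost(\pi_{n-1},\pi_n)$. For $t=n-1,\dots,1$, let $G_t$ attain $\Cost(\nu_{t-1},\nu_t)$ and set
\[
H_t=\delta G_t+\beta H_{t+1}.
\]
Because $\pi_t=\delta\nu_t+\beta\pi_{t+1}$, the measure $H_t$ couples $\pi_{t-1}$ and $\pi_t$. Joint convexity gives $\KL(H_t|\pi_{t-1}\otimes M)<\infty$. Define $L_t^-=H_t(\ell[\psi_{t-1}^\beta])$ and $L_t^+=H_t(\ell[\psi_t])$.

\emph{The IPF iteration.} Suppose that $\varepsilon_{t-1}$ and $L_t^-$ are finite. Then $\varepsilon_t\le\KL(H_t|\rho_{t-1}\otimes\widetilde M_t)<\infty$ by the chain rule and \eqref{eq:ell}. From $\log a\le a-1$,
\begin{align*}
\big(\ell[\psi_t]-\ell[\psi_{t-1}^\beta]\big)(x,y)&=\log\widetilde M_t(w_t)(x)-\log w_t(y)\\
&\le\log w_{t-1}(x)-\log w_t(y)+\frac{\widetilde M_t(w_t)(x)}{w_{t-1}(x)}-1 .
\end{align*}
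Under $H_t$ the fraction has mean $\rho_{t-1}\widetilde M_t(w_t)=1$. Therefore
\begin{equation}\label{eq:energy}
\varepsilon_t+L_t^+\le\varepsilon_{t-1}+L_t^- .
\end{equation}

\emph{The discount.} Jensen's inequality gives $\ell[\psi^\beta]\le\beta\ell[\psi]$. For $t<n$, applying \eqref{eq:ell} to $G_t$ gives
\begin{equation}\label{eq:discount}
L_{t+1}^-\le\beta H_{t+1}(\ell[\psi_t])=L_t^+-\delta G_t(\ell[\psi_t])\le L_t^++\delta\,\Cost(\nu_{t-1},\nu_t).
\end{equation}
Since $L_1^-=0$, all these quantities are finite by induction. Add \eqref{eq:energy} and \eqref{eq:discount} over $t$, and use $L_n^+\ge-\Cost(\pi_{n-1},\pi_n)$, which is \eqref{eq:ell} for $H_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Here $\nu_t=\mu_{t-k}$ and $\pi_{n-1}=\pi_n=\mu_T$, so the sum in \eqref{eq:exact} equals $k\,\Cost(\mu_0,\mu_0)+K$. In the mixture $\pi_0$, the components $\mu_i$ with $i\ge1$ have total weight $\beta^{k+1}\le e^{-k/m}$. Convexity then bounds $\KL(\pi_0|\mu_0)$ by the last term.
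\end{proof}

The next lemma combines two known results.

\begin{lemma}\label{lem:super}
Let $(\mu_s)_{s\in[0,nh]}$ be a weakly continuous curve of probability measures on $\R^d$ that solves $\partial_s\mu_s+\operatorname{div}(\mu_sv_s)=\frac12\Delta\mu_s$, with $\int\mu_s(|v_s|^2)\dd s<\infty$. Then $\dd Y_s=v_s(Y_s)\dd s+\dd W_s$ has a weak solution with $Y_s\sim\mu_s$ for all $s$. If $\bQ$ starts from $\mu_0$ and has kernels $M_t(x,\cdot)=\mathcal{N}(x+hg_t(x),h\mathcal{I}_d)$, then
\begin{align*}
\sum_{t=1}^n\Cost_{M_t}(\mu_{(t-1)h},\mu_{th})&\le\KL\big(\mathrm{Law}(Y_0,Y_h,\dots,Y_{nh})\,\big|\,\bQ\big)\\
&\le\frac12\sum_{t=1}^n\int_{(t-1)h}^{th}\bE|v_s(Y_s)-g_t(Y_{(t-1)h})|^2\dd s .
\end{align*}
\end{lemma}

\begin{proof}
The existence of $Y$ is the superposition principle \citep[Theorem~2.5]{trevisan}, which needs only $\int\mu_s(|v_s|)\dd s<\infty$. The first inequality follows from \eqref{eq:split}.

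For the second, let $u_s=v_s(Y_s)-g_t(Y_{(t-1)h})$ on the $t$-th interval, and put $\widetilde W=W+\int_0^\cdot u_s\dd s$. The relative entropy, with respect to Wiener measure, of a Brownian motion with an adapted drift $u$ is at most $\frac12\bE\int|u_s|^2\dd s$ \citep[F\"ollmer's inequality; see][Proposition~1]{lehec}. Apply this conditionally on $Y_0$. The Euler recursion with drifts $g_t$ maps $(Y_0,\widetilde W)$ to $(Y_0,\dots,Y_{nh})$, and maps the product of $\mu_0$ and Wiener measure to $\bQ$. Data processing concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
For a curve $\mu$, write $\mathcal{G}^\mu_s(f)=\partial_s\mu_s(f)-\frac12\mu_s(\Delta f)$. Suppose that $|\mathcal{G}_s^\mu(f)|\le B\|\nabla f\|_{L^2(\mu_s)}$ on an interval of length $nh$. Apply the Riesz representation theorem to $\nabla\phi\mapsto\int\mathcal{G}_s^\mu(\phi_s)\dd s$, where $\phi$ is a finite sum of products of test functions in $s$ and in $x$. This gives a field $v$ as in Lemma~\ref{lem:super} with $\int\mu_s(|v_s|^2)\dd s\le B^2nh$. So the $n$ one-step costs on that interval add up to at most $B^2nh/2$.

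Now put $\tau=hT$, $\mu_s=p_{s/\tau}$, $B=V/\tau+J/2$ and $a=\Lambda/T$, so that $\beta=e^{-2a}$. The curve is continuous in total variation, and the hypotheses give
\[
|\mathcal{G}_s^\mu(f)|\le B\|\nabla f\|_{L^2(\mu_s)},\qquad|\partial_s\mathcal{G}^\mu_s(f)|\le(a/h)B\|\nabla f\|_{L^2(\mu_s)},
\]
as well as $\mu_r\le e^a\mu_s$ for $r\in[s,s+h]$. In particular $\Cost(\pi_{n-1},\pi_n)\le B^2h/2$.

For $s\in[0,\tau-h]$ let $\tilde\nu_s=(\mu_s-\beta\mu_{s+h})/\delta$. Then $\tilde\nu_{th}=\nu_t$ and $\tilde\nu_s\ge\mu_s/(1+e^{-a})\ge\mu_s/2$. Also $\mathcal{G}_s^{\tilde\nu}=\mathcal{G}^\mu_s-(\beta/\delta)\int_s^{s+h}\partial_r\mathcal{G}_r^\mu\dd r$, so
\[
|\mathcal{G}_s^{\tilde\nu}(f)|\le\Big(1+\frac{ae^{a/2}}{e^{2a}-1}\Big)B\|\nabla f\|_{L^2(\mu_s)}\le\frac32B\|\nabla f\|_{L^2(\mu_s)}\le\frac{3B}{\sqrt2}\|\nabla f\|_{L^2(\tilde\nu_s)} .
\]
Hence $\sum_t\Cost(\nu_{t-1},\nu_t)\le9B^2\tau/4$. As $\delta\le2\Lambda/T$, Theorem~\ref{thm:exact} bounds the error by $(1+9\Lambda)B^2h/2$. Finally $B^2\le2V^2/\tau^2+J^2/2$.
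\end{proof}

\subsection{Approximate updates}
\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
All the potentials in this proof are bounded. At time $t$, sums over $j$ run over $[t:T]$. Put $v_t=\log\psi_t$ and $u_t=\beta v_{t-1}$, and define
\[
D_j(f)=\KL(S_j|\pi_{j-1}\otimes M_j^{[f]})=D_j(0)+\pi_{j-1}(\log M_j(e^f))-\pi_j(f)\ \ge0 .
\]
Let $\bar D_t=\sum_jc_{t,j}D_j$ and $a_t=\sum_jc_{t,j}\pi_{j-1}$, with $\bar D_{T+1}=0$ and $a_{T+1}=0$. Then $a_t(1)\le1$ and
\begin{equation}\label{eq:shift}
\bar D_t=\delta D_t+\beta\bar D_{t+1},\qquad\bar\pi_t=a_{t+1}+c_{t,T}\pi_T .
\end{equation}
Finally, set
\[
z_t=1-1/w_t\in[-1,\tfrac13],\qquad e_t=\log w_t-z_t,\qquad r_t=\bar\rho_t-\bar\pi_t/w_t .
\]
We have $e_t=z_t^2\int_0^1\theta(1-\theta z_t)^{-1}\dd\theta\ge z_t^2/4$. By \eqref{eq:gap}, $r_t(w_t-w)\le\eta_t$ for every $w\in\W$. In Steps 1--3 we fix $t$ and write $\widetilde M_j=M_j^{[u_t]}$.

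\emph{Step 1: the regression.} Since $\log\widetilde M_j(w_t)\le\log w_{t-1}+\widetilde M_j(w_t)/w_{t-1}-1$,
\[
\bar D_t(v_t)-\bar D_t(u_t)\le a_t(\log w_{t-1})-\bar\pi_t(\log w_t)+\bar\rho_t(w_t)-a_t(1).
\]
Because $\bar\rho_t(1)=a_t(1)-a_t(z_{t-1})$, the last two terms add up to $r_t(w_t-1)+\bar\pi_t(z_t)-a_t(z_{t-1})$. Thus
\begin{equation}\label{eq:s1}
\bar D_t(v_t)+\bar\pi_t(e_t)\le\bar D_t(u_t)+a_t(e_{t-1})+r_t(w_t-1).
\end{equation}

\emph{Step 2: the discount.} Define
\[
g(f)=\sum_jc_{t,j}\pi_{j-1}\widetilde M_j(f)-\bar\pi_t(f),\qquad
B(f)=\sum_jc_{t,j}\pi_{j-1}\big(\KL(\widetilde M_j|M_j^{[f]})\big)\ge0,
\]
where the divergence between two kernels is a function of the starting point. It equals $\widetilde M_j(u_t-f)+\log M_j(e^f)-\log M_j(e^{u_t})$, so
\[
\bar D_t(f)=\bar D_t(u_t)+g(f-u_t)+B(f).
\]
Average this identity at $f=v_{t-1}$ and $f=\varphi_t$, with weights $\beta$ and $\delta$. As $\beta v_{t-1}+\delta\varphi_t-u_t=\delta\varphi_t$, we obtain
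\begin{equation}\label{eq:s2}
\bar D_t(u_t)\le\beta\bar D_t(v_{t-1})+\delta\bar D_t(\varphi_t)-\delta g(\varphi_t)-\delta B(\varphi_t).
\end{equation}

\emph{Step 3: the linear term.} The definitions of $\bar\rho_t$ and $r_t$ give
\begin{equation}\label{eq:s3}
-g(\varphi_t)=-r_t(\varphi_t)+\bar\pi_t(z_t\varphi_t)-a_t(z_{t-1}\varphi_{t-1})-R_t,
\end{equation}
where
\[
R_t=\sum_jc_{t,j}\pi_{j-1}\big(z_{t-1}\{\widetilde M_j(\varphi_t)-\varphi_{t-1}\}\big).
\]
Let $\zeta_{j,i}=\log M_j(e^{i\varphi_t})-i\varphi_{t-1}$. The entropy inequality $\mu(f)\le\KL(\mu|\nu)+\log\nu(e^f)$, applied to $f=\pm\varphi_t$, yields
\begin{align*}
\widetilde M_j(\varphi_t)-\varphi_{t-1}&\le\KL(\widetilde M_j|M_j^{[\varphi_t]})+\zeta_{j,2}-\zeta_{j,1},\\
\varphi_{t-1}-\widetilde M_j(\varphi_t)&\le\KL(\widetilde M_j|M_j^{[\varphi_t]})-\zeta_{j,1}.
\end{align*}
Put $\chi=\max_{n\in[0:T-1]}a_{n+1}(z_n^2)^{1/2}$. From $|z_{t-1}|\le1$, the Cauchy--Schwarz inequality and \eqref{eq:reg},
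\begin{equation}\label{eq:s4}
|R_t|\le B(\varphi_t)+2A\chi/T .
\end{equation}
For $t=1$ this holds because $z_0=0$.

\emph{Step 4: summation.} Let $\tilde e_t=e_t-\delta z_t\varphi_t$ and $E_t=\beta\bar D_{t+1}(v_t)+a_{t+1}(\tilde e_t)$. When \eqref{eq:s1}--\eqref{eq:s4} are combined, the terms $B(\varphi_t)$ cancel and we get
\[
\bar D_t(v_t)+\bar\pi_t(\tilde e_t)\le E_{t-1}+\delta\bar D_t(\varphi_t)+r_t(w_t-1-\delta\varphi_t)+2\delta A\chi/T .
\]
As $\delta A\le1/2$, the function $1+\delta\varphi_t$ belongs to $\W$. So the term in $r_t$ is at most $\eta_t$. By \eqref{eq:shift}, the left-hand side equals $E_t+\delta D_t(v_t)+c_{t,T}\pi_T(\tilde e_t)$. Moreover
\[
\tilde e_t\ge z_t^2/4-\delta A|z_t|\ge-\delta^2A^2,\qquad\sum_{t=1}^Tc_{t,T}\le1,\qquad E_0=\beta\bar D_1(0).
\]
Summing over $t\le n$ gives, for each $n\in[0:T]$,
\begin{equation}\label{eq:sum}
E_n+\delta\sum_{t=1}^nD_t(v_t)\le\Gamma+2\delta A\chi+\delta^2A^2,\qquad
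\Gamma:=\beta\bar D_1(0)+\sum_{t=1}^T\{\delta\bar D_t(\varphi_t)+\eta_t\}.
\end{equation}

At the index $n$ that attains $\chi$ we have $E_n\ge\chi^2/4-\delta A\chi$. Hence $(\chi/2-3\delta A)^2\le\Gamma+10\delta^2A^2$, and so $\chi\le2\sqrt\Gamma+13\delta A$. At $n=T$ we have $E_T=0$, and \eqref{eq:split} and \eqref{eq:sum} give
\[
\delta\,\KL(\bS|\bQ^\psi)\le\Gamma+4\delta A\sqrt\Gamma+27\delta^2A^2\le(\sqrt\Gamma+6\delta A)^2 .
\]
This is \eqref{eq:oracle}, because
\[
\frac\Gamma\delta-m\sum_{t=1}^T\eta_t=\sum_{j=1}^T\Big\{\beta^jD_j(0)+\sum_{k=0}^{j-1}\delta\beta^kD_j(\varphi_{j-k})\Big\}=\sum_{k\ge0}\delta\beta^k\,\KL(\bS|\bQ^{\varphi,k}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mc}]
Condition on the earlier steps. For $w,w'\in\W$ let
\[
\Xi_{w,w'}=\frac{(w-w')(X')}{w'(X')}-\frac{(w-w')(Y)}{w_{t-1}(X)} .
\]
Its expectation times $\bar\pi_t(1)\le1$ is $(\bar\pi_t/w'-\bar\rho_t)(w-w')$. At $w'=w_t$ its sample mean is nonpositive, by optimality of $w_t$. So $\eta_t$ is at most the supremum over $\W^2$ of the absolute difference between the expectation and the sample mean.

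The variables $\Xi_{w,w'}$ are bounded by $4$. They are Lipschitz in $(w,w')$ for the supremum norm, with a universal constant. The set $\W$ is a ball of radius $1/2$ in $\F$, so it has an $\epsilon$-net of size at most $(3/\epsilon)^{\dim\F}$ for $\epsilon\le1$. Symmetrization and Dudley's entropy bound give the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Let $\tilde q_t=\pi_{t-1}M_t^{\psi_t}$, and disintegrate $\pi_{t-1}\otimes M_t^{\psi_t}$ as $\tilde q_t(\dd x_t)L_{t-1}(x_t,\dd x_{t-1})$. By induction on $T$, the measure $\mathbb{P}=\Omega\,\bQ^\psi$ equals $\pi_T(\dd x_T)\prod_tL_{t-1}(x_t,\dd x_{t-1})$. This proves the first claim. When $\KL(\bS|\bQ^\psi)$ is finite,
\[
\KL(\bS|\mathbb{P})=\KL(\bS|\bQ^\psi)-\sum_t\KL(\pi_t|\tilde q_t)\le\KL(\bS|\bQ^\psi).
\]
Apply Pinsker's inequality to both terms of the bound $\bE|\Omega-1|\le\|\mathbb{P}-\bS\|_1+\|\bS-\bQ^\psi\|_1$.
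\end{proof}

\subsection{The continuous-time limit}
\begin{proof}[Proof of Theorem~\ref{thm:cont}]
The solutions of \eqref{eq:fp} form an affine space, whose direction is the orthogonal complement of the gradients of test functions. Hence $\alpha^\star$ lies in the closure of these gradients. Sums of products are dense among test functions in the $C^1$ norm, so
\begin{equation}\label{eq:dense}
\inf_{\phi\in\mathcal{T}(C_c^\infty)}\|\alpha^\star-\nabla\phi\|=0 .
\end{equation}
This proves (i).

\emph{The cost.} Since $\|b+\alpha^\star\|<\infty$, Lemma~\ref{lem:super} applies, and $\bE\sup_s|Y_s|^2<\infty$. Define
\[
\omega(h)=\sqrt h+\sup\big(\bE\big[|b_s(Y_s)-b_{r'}(Y_r)|^2+|Y_s-Y_r|^2\big]\big)^{1/2},
\]
where $s,r,r'$ range over a common interval of length $h$. Continuity of $b$ and of the paths, with dominated convergence, gives $\omega(h)\to0$. In case (iii) the drift of $Y$ has linear growth, and $\omega(h)=\mathcal{O}(\sqrt h)$. By Lemma~\ref{lem:super},
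\begin{equation}\label{eq:cost}
K\le\KL(\bY|\bQ)\le\tfrac12\|\alpha^\star\|^2+\mathcal{O}(\omega(h)).
\end{equation}

\emph{One step.} Let $f$ range over a bounded subset of $C_b^3$. The ratio $M_j(e^f)/e^f$ is then bounded above and away from zero. Taylor's formula for $e^f$ shows that, uniformly in $f$, $j$ and $x$,
\begin{align}
\log M_j(e^f)(x)-f(x)&=\mathcal{O}\big(h(1+|x|)\big),\label{eq:t1}\\
\log M_j(e^f)(x)-f(x)&=h\big(b_{jh}\cdot\nabla f+\tfrac12\Delta f+\tfrac12|\nabla f|^2\big)(x)+\mathcal{O}\big(h^{3/2}(1+|x|^2)\big).\label{eq:t2}
\end{align}
It\^o's formula gives
\[
\pi_j(f)-\pi_{j-1}(f)=\int_{(j-1)h}^{jh}p_s\big((b_s+\alpha_s^\star)\cdot\nabla f+\tfrac12\Delta f\big)\dd s.
\]
Take the expectation of \eqref{eq:t2} at $x=Y_{(j-1)h}$ and subtract this identity. As $\nabla f$ and $\Delta f$ are bounded and Lipschitz, we find, with $D_j$ as in the proof of Theorem~\ref{thm:oracle},
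\begin{equation}\label{eq:onestep}
D_j(f)-D_j(0)=\int_{(j-1)h}^{jh}p_s\big(\tfrac12|\nabla f|^2-\alpha_s^\star\cdot\nabla f\big)\dd s+\mathcal{O}(h\,\omega(h)).
\end{equation}

\emph{Delayed policies.} Let $\phi$ be an element of $\mathcal{T}(C_b^3)$, or the function in (iii). Set $\varphi_t=\phi_{th}$ for $t\ge1$. For $j>k$ and $s\in[(j-1)h,jh]$, we have $\|\nabla\varphi_{j-k}-\nabla\phi_s\|_\infty=\mathcal{O}((k+1)h)$. For $j\le k$ we have $\varphi_{j-k}=0$, and the part of the integral that these steps omit satisfies
\[
\int_0^{\min(kh,\tau)}p_s\big(\tfrac12|\nabla\phi_s|^2-\alpha_s^\star\cdot\nabla\phi_s\big)\dd s=\mathcal{O}(kh).
\]
Indeed $\|\nabla\phi_s\|_\infty=\mathcal{O}(s)$ in the first case, and $\alpha^\star$ is bounded in the second. Summing \eqref{eq:onestep} gives, uniformly in $k\ge0$,
\begin{equation}\label{eq:delay}
\KL(\bS|\bQ^{\varphi,k})=K-\tfrac12\|\alpha^\star\|^2+\tfrac12\|\alpha^\star-\nabla\phi\|^2+\mathcal{O}\big(kh+\omega(h)\big).
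\end{equation}

Take $k=0$. The left-hand side is nonnegative, so \eqref{eq:dense} and \eqref{eq:cost} imply that $K$ and $\KL(\bY|\bQ)$ both converge to $\frac12\|\alpha^\star\|^2$. In case (iii) they do so at rate $\mathcal{O}(\sqrt h)$. With \eqref{eq:delay}, this proves (ii).

Next, $\log\dd\bQ/\dd\bQ^\psi$ is a sum of bounded functions of single coordinates, and $\bY$ and $\bS$ have the same one-time marginals. Hence
\[
\KL(\bY|\bQ^\psi)-\KL(\bS|\bQ^\psi)=\KL(\bY|\bQ)-K\longrightarrow0,
\]
again at rate $\mathcal{O}(\sqrt h)$ in case (iii).

\emph{Conclusion.} Fix $\phi\in\mathcal{T}(\F)$, or take the function in (iii). For large $T$, all the $\varphi_t$ belong to $\F_T$. By \eqref{eq:t1}, the Lipschitz continuity of $s\mapsto\phi_s$ and the bound on second moments, $\|\varphi_t\|_\infty\le A$ and \eqref{eq:reg} hold with a constant $A$ independent of $T$. Eventually $A\le m/2$. Since $\sum_k\delta\beta^kk\le m$, Theorem~\ref{thm:oracle}, \eqref{eq:cost} and \eqref{eq:delay} yield
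\[
\KL(\bS|\bQ^\psi)^{1/2}\le\Big(\tfrac12\|\alpha^\star-\nabla\phi\|^2+\mathcal{O}\big(mh+\omega(h)\big)+m\sum_t\eta_t\Big)^{1/2}+\frac{6A}{\sqrt m}.
\]
Letting $T\to\infty$ and then minimizing over $\phi$ proves \eqref{eq:cont}. In case (iii) the square of the right-hand side is $\mathcal{O}(mh+\sqrt h+1/m)=\mathcal{O}(T^{-1/2})$.
\end{proof}

\section{Linear quadratic Gaussian}
\begin{proof}[Proof of Proposition~\ref{prop:lqg}]
Let $\lambda_s=1+s$. All iterates are proportional to functions $\exp(-\theta x^2/2)$. At time $s=th$, the kernel twisted by such a function is Gaussian, with mean $(1-h\xi\lambda_s/2)x/(1+h\theta)$ and variance $h/(1+h\theta)$. It maps a centered Gaussian law of variance $\sigma$ to one of variance
\begin{equation}\label{eq:var}
\sigma+h\{1-(\xi\lambda_s+2\theta)\sigma\}+\mathcal{O}(h^2),
\end{equation}
uniformly for bounded $(\theta,\sigma)$. The update \eqref{eq:ipf} adds to $\theta$ the difference between $\lambda_s$ and the inverse of this variance, taken at $\sigma=1/\lambda_{s-h}$. That is,
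\[
\theta\leftarrow\theta+2h\lambda_s(\theta_s^\star-\theta)+\mathcal{O}(h^2),\qquad\theta_s^\star=\frac{1+(1-\xi)\lambda_s^2}{2\lambda_s}\in[\tfrac14,\tfrac54].
\]

With cold starts, the coefficients are $\mathcal{O}(Ih)$ and converge uniformly to $\theta_s=0$. With warm starts, they follow an Euler scheme and converge uniformly to the solution of $\dot\theta_s=2I\lambda_s(\theta_s^\star-\theta_s)$, $\theta_0=0$. This solution satisfies $0\le\theta_s\le5Is$. In both cases $0\le\theta_s\le1/8$ on $[0,s_0]$, where $s_0=1$ in (i) and $s_0=1/(40I)$ in (ii).

By \eqref{eq:var}, the variance of $q_{\lfloor s/h\rfloor}$ converges to $1/\lambda_s+y_s$, where $y_0=0$ and
\[
\dot y_s=-(\xi\lambda_s+2\theta_s)y_s+2(\theta_s^\star-\theta_s)/\lambda_s .
\]
On $[0,s_0]$ this gives $y_s\ge0$ and $\dot y_s\ge1/8-3y_s$. So $y_{s_0}\ge(1-e^{-3s_0})/24\ge s_0/30$. The limiting divergence at time $s_0$ is $\frac12\{\log(1+a)-a/(1+a)\}$ with $a=\lambda_{s_0}y_{s_0}$. This expression increases with $a$ and is at least $a^2/16$ for $a\le1$. It is therefore at least a universal multiple of $s_0^2$.
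\end{proof}

\end{document}
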